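\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relu}{relu}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Implicit Backpropagation Without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit methods are attractive because they ought to tolerate any learning rate. Yet the known convergence theorem for Implicit Backpropagation (IB) needs smooth activations, small learning rates, and a restart that resets the network to zero whenever it leaves a ball. We remove the restart for ridge-regularized networks of any depth with standard activations and convex losses. How freely the learning rates may be chosen is governed by the number of consecutive unbounded layers, and our thresholds on this number are sharp. Smoothness cannot be removed: IB fails on a two-layer relu classifier. Two inexpensive changes to its backward pass give a method that, on every such network, stays in one fixed ball for \emph{all} learning rates and approaches the stationary set whenever the rates vanish and are not summable. The same holds for exact implicit stochastic gradient descent.
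\end{abstract}

\section{Introduction}
On convex problems, Implicit Stochastic Gradient Descent (ISGD) remains stable at learning rates where explicit methods blow up \cite{ryu}. Fagan and Iyengar \cite{fi} carried the idea over to neural networks with Implicit Backpropagation (IB), a layer-wise approximation whose flop count is close to that of ordinary Explicit Backpropagation (EB). Their Theorem~1 states that the ridge-regularized loss $\ell$ satisfies
\begin{equation}\label{eq:old}
\lim_{T\to\infty}\frac{\sum_{t=1}^T\eta_t\,\E\|\nabla\ell(\theta^{(t)})\|^2}{\sum_{t=1}^T\eta_t}=0 .
\end{equation}

This guarantee has three limitations. First, it concerns a variant of IB that is reset to $\theta=0$ whenever it leaves a prescribed ball. If the activations vanish at zero, as the arctan does, then only the output bias moves after a reset, so the network predicts a constant forever. Second, the learning rates must be decreasing, square summable and smaller than an inverse Lipschitz constant. This excludes the large rates for which IB was designed. Third, gradients must be Lipschitz, which excludes the relu and the hardtanh. Which of these limitations belong to the method, and which to the proof?

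We answer this for fully connected networks with convex losses and standard activations, assuming nothing about the iterates.
\begin{itemize}
\item \emph{The restart is unnecessary.} Let $r$ be the largest number of consecutive layers with unbounded activations, with an adjustment for non-Lipschitz losses. Unmodified IB is bounded for all learning rates if $r\le1$, for all vanishing rates if $r=2$, and for small rates in general. Neither threshold on $r$ can be raised.
\item \emph{Smoothness is a limitation of the method.} On a relu classifier with two datapoints, IB fails for every nonincreasing, vanishing, nonsummable schedule and an open cone of initializations.
\item \emph{The remaining restrictions can be removed cheaply.} After two changes to the backward pass, IB is bounded uniformly over all learning rates, at any depth and with relus allowed. So is exact ISGD.
\end{itemize}
In the positive cases, \eqref{eq:old} or its nonsmooth analogue follows from $\eta_t\to0$ and $\sum_t\eta_t=\infty$ alone. We also prove that the last iterate approaches the stationary set almost surely under standard conditions, and give an $O(T^{-1/2})$ rate for smooth networks. The main tool is a triangular dissipativity inequality: the outward force on a layer is bounded in terms of the layers \emph{above} it, however large that layer and those below it may be.

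Section~\ref{sec:methods} recalls the methods and the related literature. Section~\ref{sec:new} introduces the two changes, Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:counter} shows their limits. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{ISGD, IB and related methods}\label{sec:methods}
\subsection{The methods}
Layer $k\in\{1,\dots,d\}$ has parameters $\theta_k=(W_k,B_k)$, a weight matrix and a bias, and an element-wise activation $\sigma_k$. On datapoint $i$ the forward pass is
\[
h_0=x_i,\qquad z_k=(h_{k-1},1),\qquad a_k=\theta_kz_k,\qquad h_k=\sigma_k(a_k).
\]
The loss is $\ell_i(\theta)=L_i(h_d)$ and the objective is
\[
\ell(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta)+\frac\mu2\|\theta\|^2 .
\]
Unmarked norms are Euclidean or Frobenius, $\odot$ is the element-wise product, and $\partial$ is the Clarke subdifferential. We describe one step $\theta\mapsto\theta^+$ with learning rate $\eta>0$, and write $\rho=1+\eta\mu$.

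ISGD takes a proximal step on the sampled loss, so that
\begin{equation}\label{eq:isgd}
\rho\,\theta^+=\theta-\eta g,\qquad g\in\partial\ell_i(\theta^+).
\end{equation}
EB and IB share the backward pass
\begin{equation}\label{eq:back}
b_d=\nabla L_i(h_d),\qquad b_{k-1}=W_k^\top e_k,\qquad e_k=s_k\odot b_k,\qquad s_k\in\partial\sigma_k(a_k).
\end{equation}
EB sets $\theta_k^+=(1-\eta\mu)\theta_k-\eta e_kz_k^\top$. IB minimizes $2\eta\,b_k^\top\sigma_k(\vartheta z_k)+\eta\mu\|\vartheta\|^2+\|\vartheta-\theta_k\|^2$ over $\vartheta$, which amounts to one scalar problem per unit \cite[Sec.~4]{fi}. The first-order condition is
\begin{equation}\label{eq:ib}
\rho\,\theta_k^+=\theta_k-\eta\,\delta_kz_k^\top,\qquad \delta_k=s_k^+\odot b_k,\qquad s_k^+\in\partial\sigma_k(a_k^+),\qquad a_k^+=\theta_k^+z_k .
\end{equation}
We call $s_k$ the explicit slopes and $s_k^+$ the implicit slopes. Our results hold for \emph{every} solution of \eqref{eq:isgd} or \eqref{eq:ib}. They therefore cover both global minimizers and the smallest-root rule used for the arctan in \cite{fi}.

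\subsection{Related methods}
Proximal backpropagation \cite{frerix} and inference learning \cite{alonso} are other ways of taking implicit steps in a network. General guarantees for nonconvex stochastic proximal methods are due to Davis and Drusvyatskiy \cite{dd} and to Asi and Duchi \cite{ad}. The latter prove stability under a relative noise condition. Both works require weak convexity, which fails for relu networks and fails globally even for three linear layers.

For nonsmooth networks, Davis et al.\ \cite{ddkl} and Bolte and Pauwels \cite{bp} prove convergence of stochastic subgradient methods \emph{assuming} bounded iterates. Xiao, Hu and Toh \cite{xht} prove boundedness for general coercive objectives. They need small steps and, under independent sampling, obtain a high-probability statement. Recently Nguegnang et al.\ \cite{nbrt} proved boundedness and almost sure convergence of EB for deep \emph{linear} networks, with restricted steps and a penalty $\|\theta\|^{2\beta}$, $\beta\ge d$. The EB case of our theorems gives such conclusions for nonlinear networks with the ordinary ridge penalty. We know of no earlier bound for ISGD or IB on deep networks that is uniform over all learning rates.

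Several of our ingredients have precedents. Exact homogeneity of the relu was used to obtain dissipativity by Wang and Johansson \cite{wj}, and a priori bounds in \cite{hjprs,jr}. Our condition on activations is the near-homogeneity condition that Cai et al.\ \cite{cai} use to study margins. The passage from boundedness to convergence follows the differential inclusion method \cite{bhs,ddkl,bp}; see \cite{br} for time-averaged conclusions under weak step conditions. Our contributions are the layer-by-layer stability argument and its extension to implicit slopes, the thresholds on $r$, and the failure and repair of IB at kinks.

\section{Matched and damped Implicit Backpropagation}\label{sec:new}
We consider two independent changes to \eqref{eq:back}. The update \eqref{eq:ib} stays the same.
\begin{enumerate}[(a)]
\item \emph{Matching.} IB updates a unit with its implicit slope but passes the explicit slope to the layers below. Near a kink the two can differ by a constant, however small $\eta$ is. \emph{Matched IB} passes down the implicit slope instead:
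\[
e_k=\delta_k .
\]
\item \emph{Damping.} During the forward pass compute $\kappa_0=0$ and $\kappa_k=\|z_k\|^2+\|\theta_k\|^2\kappa_{k-1}$. \emph{Damped IB} starts the backward pass from
\[
b_d=\frac{\nabla L_i(h_d)}{\max\{1,\ \sqrt{\eta\kappa_d}\,\|\nabla L_i(h_d)\|\}} .
\]
This is a relative of clipping \cite{pascanu}, taming \cite{tusla} and truncation \cite{ad}. On any bounded set it is inactive once $\eta$ is small enough.
\end{enumerate}
Matching costs nothing, since IB computes $\delta_k$ anyway. Damping needs the norms $\|\theta_k\|^2$. These can be maintained in a number of flops linear in the width, because \eqref{eq:ib} gives
\begin{equation}\label{eq:square}
\rho^2\|\theta_k^+\|^2=\|\theta_k\|^2-2\eta\,\delta_k^\top a_k+\eta^2\|\delta_k\|^2\|z_k\|^2 .
\end{equation}

\section{Guarantees for various activation functions}\label{sec:main}
\subsection{Assumptions}
\begin{assum}\label{ass}
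The ridge parameter $\mu$ is positive, and the following hold.
\begin{enumerate}[(a)]
\item Each $L_i$ is nonnegative, convex and continuously differentiable.
\item Each $\sigma_k$ is continuous. It is continuously differentiable apart from finitely many kinks, at which $\sigma_k'$ has one-sided limits.
\item There is $\Lambda\ge1$ such that $|s|\le\Lambda$ and $|\sigma_k(a)-sa|\le\Lambda$ for all $k$, all $a\in\mathbb R$ and all $s\in\partial\sigma_k(a)$.
\end{enumerate}
\end{assum}
The theorem of \cite{fi} also needs $\mu>0$. Part (a) covers the square, Huber, logistic and softmax cross-entropy losses. Part (c) says that tangent lines have bounded slopes and intercepts. Parts (b) and (c) hold for the relu, arctan, hardtanh and smoothstep treated in \cite{fi}. They also hold for the identity, leaky relu, tanh, sigmoid, softplus, ELU, SiLU and GELU. Convexity and the intercept bound are not assumed in \cite{fi}. They take the place of the restart and are used only to prove boundedness.

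Call a layer \emph{saturating} if its activation is bounded. A \emph{run} is a maximal set of consecutive non-saturating layers. The \emph{degree} of a run is its length, unless it contains layer $d$ and some $\nabla L_i$ is unbounded. In that case its degree is twice its length if all $\nabla L_i$ grow at most linearly, and $\infty$ otherwise. Let $r$ be the largest degree of a run, with $r=0$ if there are none.

For example, the UCI architecture of \cite{fi}, with arctan layers followed by a linear layer and cross-entropy, has $r=1$. With the square loss it has $r=2$. A classifier that alternates relu and arctan layers has $r=1$ at every depth. A classifier with only relu layers has $r=d$.

\subsection{Stability}
\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass} hold and fix $\theta^{(1)}$. In each case below there is $R<\infty$ such that $\|\theta^{(t)}\|\le R$ for every $t$ and every sequence of datapoints. Throughout, IB may be matched or unmatched.
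\begin{enumerate}[(a)]
\item ISGD or damped IB, any $r$, and arbitrary learning rates $\eta_t>0$.
\item Undamped IB, $r\le1$, and arbitrary learning rates $\eta_t>0$.
\item Undamped IB, $r=2$, and $\eta_t\to0$.
\item Undamped IB or EB, any $r$, and $\sup_t\eta_t\le\bar\eta$, where $\bar\eta>0$ depends only on the problem and on $\theta^{(1)}$.
\end{enumerate}
Except in case (c), $R$ does not depend on the learning rates.
\end{theorem}
The proof is in Appendix~\ref{app:stab}. Cases (b) and (c) rest on a property of the implicit step: it bounds a saturating layer regardless of the size of that layer's input.

\subsection{Convergence}
From now on datapoints are drawn independently and uniformly, and the learning rates are deterministic. Any choice among slopes or solutions is a function of the datapoints drawn so far. Define
\[
D(\theta)=\frac1N\sum_{i=1}^N\partial\ell_i(\theta)+\mu\theta,\qquad \cS=\{\theta:0\in D(\theta)\},\qquad
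\av{Y}_T=\frac{\sum_{t=1}^T\eta_t\,\E[Y_t]}{\sum_{t=1}^T\eta_t}.
\]
Without kinks, $\cS=\{\nabla\ell=0\}$. With kinks, $\cS$ is the usual stationary set for methods that sample subgradients \cite{bp,xht}. It contains the Clarke critical points of $\ell$ and can be larger.

\begin{theorem}\label{thm:conv}
Consider any case of Theorem~\ref{thm:stab}. If the method is unmatched IB, suppose also that $\sigma_2,\dots,\sigma_d$ have no kinks.
\begin{enumerate}[(i)]
\item If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\av{\dist(\theta,\cS)}_T\to0$. If no activation has a kink, then \eqref{eq:old} holds.
\item Suppose in addition that $\sum_t\exp(-c/\eta_t)<\infty$ for every $c>0$, and that $\ell(\cS)$ has empty interior. Then almost surely $\ell(\theta^{(t)})$ converges and $\dist(\theta^{(t)},\cS)\to0$.
\item Suppose that all $\sigma_k$ and $L_i$ have locally Lipschitz derivatives. Then, with no further condition on the learning rates, for every $T$,
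\begin{equation}\label{eq:rate}
\av{\|\nabla\ell(\theta)\|^2}_T\le\frac{\ell(\theta^{(1)})+K\sum_{t=1}^T\eta_t^2}{\sum_{t=1}^T\eta_t},
\end{equation}
where $K$ depends only on the problem and on $R$. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $\nabla\ell(\theta^{(t)})\to0$ almost surely and in mean square.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:conv}. The summability condition in (ii) holds if $\sum_t\eta_t^2<\infty$ or $\eta_t=o(1/\log t)$. If the losses and activations are definable in a common o-minimal structure, as all our examples are, then $\ell(\cS)$ is finite by the nonsmooth Sard theorem (\cite[Thm.~5]{bp}, \cite[Prop.~2.10]{xht}).

In particular, on a relu network of any depth with one of the losses above, matched damped IB and exact ISGD approach $\cS$ almost surely. This holds from every initialization and for $\eta_t=\eta_0t^{-\gamma}$ with \emph{every} $\eta_0>0$ and $\gamma\in(0,1]$. For smooth networks in cases (a) and (b), the constant rate $\eta_0/\sqrt T$ turns \eqref{eq:rate} into $(\ell(\theta^{(1)})/\eta_0+K\eta_0)/\sqrt T$. Overestimating $\eta_0$ thus costs only a linear factor.

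\section{Counterexamples}\label{sec:counter}
The next theorem shows that the thresholds on $r$ in Theorem~\ref{thm:stab} cannot be raised, and that the condition on kinks in Theorem~\ref{thm:conv} cannot be dropped.

\begin{theorem}\label{thm:neg}
Consider IB without matching, damping or restarts. The following examples satisfy Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item There is a smooth problem with $r=2$ on which IB with a constant learning rate is unbounded.
\item There is a smooth problem with $r=3$ on which IB with $\eta_t=1/t$ diverges to infinity from an open set of initializations.
\item Take the network $x\mapsto\relu(W_2(W_1x+B_1)+B_2)$ with scalar parameters, the inputs $x_1=1$, $x_2=-1$, and the logistic losses $L_1(f)=\log(1+\exp(-f))$, $L_2(f)=\log(1+\exp f)$. Let $0<\mu\le1/10$ and start from any point with $W_1>|B_1|$, $W_2>0$, $B_2>0$. For every nonincreasing sequence $\eta_t\to0$ with $\sum_t\eta_t=\infty$, the iterates are bounded but
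\[
\liminf_{T\to\infty}\av{\dist(\theta,\cS)}_T>0 .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:neg}. In (iii) the relevant stationary point places the second datapoint on the hinge. To stay there, the two layers must see the same average slope. IB gives the lower layer a larger one, and shrinking the learning rate does not close the gap. Matched IB converges on the same problem by Theorem~\ref{thm:conv}.

\section{Conclusion}\label{sec:concl}
Unconditional stability of ISGD extends from convex problems to ridge-regularized deep networks. IB inherits it when $r\le1$, and on every architecture once it is damped. With matching, IB also converges on relu networks. No restart is needed in any of these cases.

Our radius $R$, and hence $K$, may grow very quickly with the depth, and we give no rate in the presence of kinks. Better constants, a nonsmooth rate and layers with shared weights remain open.

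\appendix

\section{Stability theorem}\label{app:stab}
We fix notation, prove three lemmas, and then bound the layers from the output downwards.

\paragraph{Notation.} Enlarge $\Lambda$ so that $|\sigma_k|\le\Lambda$ on saturating layers. On these layers $|sa|\le2\Lambda$ for $s\in\partial\sigma_k(a)$. Put $Q_k=\|b_k\|^2\|z_k\|^2$. Every version of the backward pass satisfies $\|e_k\|,\|\delta_k\|\le\Lambda\|b_k\|$ and
\begin{equation}\label{eq:link}
\|b_{k-1}\|\le\Lambda\|\theta_k\|\|b_k\|,\qquad b_{k-1}^\top h_{k-1}=e_k^\top a_k-e_k^\top B_k .
\end{equation}
By \eqref{eq:ib}, $\theta_k^+$ is a convex combination of $\theta_k$ and $-\delta_kz_k^\top/\mu$. Hence
\begin{equation}\label{eq:tri}
\|\theta_k^+\|\le\max\{\|\theta_k\|,\ \Lambda\sqrt{Q_k}/\mu\}.
\end{equation}
Similarly, for nonnegative numbers $V,V^+,C$,
\begin{equation}\label{eq:rec}
(1+2\eta\mu)V^+\le(1+\eta\mu)V+\eta C\quad\Longrightarrow\quad V^+\le\max\{V,C/\mu\}.
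\end{equation}
Let $J_i(\theta)$ be the set of outputs $(e_kz_k^\top)_{k=1}^d$ of \eqref{eq:back} over all choices of explicit slopes. The first lemma is essentially known \cite{lpa,bp}.

\begin{lemma}\label{lm:clarke}
The set $\partial\ell_i(\theta)$ is the convex hull of $J_i(\theta)$. Along any Lipschitz curve $y$, for almost every $\tau$, we have $\frac{d}{d\tau}\ell(y(\tau))=\langle g,\dot y(\tau)\rangle$ for all $g\in D(y(\tau))$.
\end{lemma}
\begin{proof}
Call $\theta$ regular if no entry of any $a_k$ is at a kink. At such points $J_i=\{\nabla\ell_i\}$. The other points form a null set, by Fubini's theorem in the bias of each unit. The map $J_i$ has closed graph, and null sets may be ignored when forming $\partial\ell_i$ from limits of gradients \cite[Thm.~2.5.1]{clarke}. So $\partial\ell_i$ lies in the convex hull of $J_i$.

For fixed weights, the map from biases to $(a_1,\dots,a_d)$ is a homeomorphism, with inverse $B_k=a_k-W_kh_{k-1}$. Hence the output for any choice of one-sided slopes is a limit of gradients at regular points. The output is affine in each scalar slope separately, so every element of $J_i$ is a convex combination of such limits. This proves the first claim.

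Along $y$, each pre-activation $a(\tau)$ is locally Lipschitz, and $\dot a=0$ almost everywhere on the set where $a$ is at a kink. So for almost every $\tau$ we have $\frac{d}{d\tau}\sigma_k(a)=s\dot a$ for all $s\in\partial\sigma_k(a)$. Composing over layers gives the chain rule for every element of $J_i$. Taking convex combinations and averaging over $i$ gives the second claim.
\end{proof}

\begin{lemma}\label{lm:layer}
Let $\eta\le1/\mu$ and let $v$ be either $s_k\odot b_k$ or $\delta_k$. Then
\begin{equation}\label{eq:euler}
v^\top a_k\ge b_k^\top h_k-4\Lambda\|b_k\|_1-2\Lambda^2\eta Q_k .
\end{equation}
For explicit slopes the last term may be omitted. If layer $k$ is saturating, then also
\begin{equation}\label{eq:sat}
v^\top a_k\ge-4\Lambda\|b_k\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
For explicit slopes both claims are immediate from Assumption~\ref{ass}(c). Consider one unit with implicit slope $s\in\partial\sigma(a^+)$. Multiplying \eqref{eq:ib} by $z$ gives $a=\rho a^++\xi$, where $\xi=\eta bs\|z\|^2$ and $1\le\rho\le2$.

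By Assumption~\ref{ass}(c), the derivative of $\tau\mapsto\sigma(\tau a^+)/\tau$ is at most $\Lambda/\tau^2$ in absolute value almost everywhere. Integrating over $[1,\rho]$ gives $|\rho\sigma(a^+)-\sigma(\rho a^+)|\le(\rho-1)\Lambda$. Therefore
\begin{align*}
|sa-\sigma(a)|&\le|s\xi|+\rho|sa^+-\sigma(a^+)|+|\rho\sigma(a^+)-\sigma(\rho a^+)|+|\sigma(\rho a^+)-\sigma(a)|\\
&\le3\Lambda+2\Lambda^2\eta|b|\|z\|^2 .
\end{align*}
Multiplying by $|b|$ and summing over units gives \eqref{eq:euler}. For a saturating unit,
\[
bsa=\rho\,bsa^++\eta b^2s^2\|z\|^2\ge-4\Lambda|b|,
\]
which gives \eqref{eq:sat}.
\end{proof}

\begin{lemma}[Triangular dissipativity]\label{lm:diss}
For each $k$ and $R'$ there is $A\ge0$ such that the following holds for every datapoint whenever $\|\theta_m\|\le R'$ for all $m>k$. For any version of the backward pass, and $\eta$ and $v$ as in Lemma~\ref{lm:layer},
\[
v^\top a_k\ge-A-2\Lambda^2\eta\sum_{m\ge k}Q_m .
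\]
Moreover $\langle g_k,\theta_k\rangle\ge-A$ for all $g=(g_1,\dots,g_d)\in\partial\ell_i(\theta)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:euler} and the identity in \eqref{eq:link} alternately, from layer $k$ up to layer $d$:
\[
v^\top a_k\ge b_d^\top h_d-4\Lambda\sum_{m\ge k}\|b_m\|_1-\Lambda R'\sum_{m>k}\|b_m\|-2\Lambda^2\eta\sum_{m\ge k}Q_m .
\]
For $m\ge k$ we have $\|b_m\|\le(\Lambda R')^{d-m}\|b_d\|$. So the two middle terms together are at least $-M\|b_d\|$, where $M$ depends only on $R'$ and the architecture.

Write $b_d=\gamma\nabla L_i(h_d)$ with $0<\gamma\le1$, and choose $u$ with $\|u\|\le M$ and $b_d^\top u=M\|b_d\|$. Convexity and nonnegativity of $L_i$ give
\[
b_d^\top h_d-M\|b_d\|=\gamma\nabla L_i(h_d)^\top(h_d-u)\ge\gamma\,(L_i(h_d)-L_i(u))\ge-A,
\]
where $A=\max_i\max_{\|u\|\le M}L_i(u)$. This proves the first claim. If all slopes are explicit, the terms $Q_m$ do not arise and $e_k^\top a_k=\langle e_kz_k^\top,\theta_k\rangle$. Lemma~\ref{lm:clarke} then gives the second claim.
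\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
All bounds below are uniform in $t$, the datapoints and the choice of solutions. Except in case (c), they are also uniform in the learning rates.

\emph{Case (a).} We use downward induction on $k$. Suppose that the layers above $k$ are bounded by $R'$ at all times, which is vacuous for $k=d$. Take $A$ from Lemma~\ref{lm:diss}.

For ISGD, take the inner product of block $k$ of \eqref{eq:isgd} with $\theta_k^+$. Using $2\langle\theta_k,\theta_k^+\rangle\le\|\theta_k\|^2+\|\theta_k^+\|^2$ and Lemma~\ref{lm:diss} at $\theta^+$, we get
\[
(1+2\eta\mu)\|\theta_k^+\|^2\le\|\theta_k\|^2+2\eta A .
\]
By \eqref{eq:rec}, layer $k$ is bounded.

For damped IB, \eqref{eq:link} gives $\sum_{m\le j}Q_m\le\Lambda^{2j}\kappa_j\|b_j\|^2$ by induction on $j$. Hence $\eta\sum_mQ_m\le\Lambda^{2d}$. If $\eta\le1/\mu$, then \eqref{eq:square}, $\rho^2\ge1+2\eta\mu$ and Lemma~\ref{lm:diss} give
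\[
(1+2\eta\mu)\|\theta_k^+\|^2\le\|\theta_k\|^2+\eta\,(2A+5\Lambda^{2d+2}).
\]
If $\eta>1/\mu$, then $Q_k\le\mu\Lambda^{2d}$ and we use \eqref{eq:tri}. In both situations
\[
\|\theta_k^+\|^2\le\max\{\|\theta_k\|^2,\ (2A+5\Lambda^{2d+2})/\mu\},
\]
which completes the induction.

\emph{Case (d).} Let $R$ be the radius just obtained for damped IB. Choose $\bar\eta$ so that $\bar\eta\kappa_d\|\nabla L_i(h_d)\|^2\le1$ for all $i$ and all $\|\theta\|\le R$. By induction on $t$, every undamped step is then also a damped step, so the iterates stay in this ball.

The argument for damped IB is unchanged if $\delta_k$ is replaced by $s_k\odot b_k$. An EB step with rate $\eta\le1/(2\mu)$ is a step of that form with rate $\eta/(1-\eta\mu)\le2\eta$. So EB is covered after decreasing $\bar\eta$.

\emph{Cases (b) and (c).} Split the network into blocks, each a run or a single saturating layer. We use downward induction on the blocks. Let $m$ be the top layer of the current block, and suppose that all higher layers are bounded.

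Unless the block is a run containing layer $d$, one of the layers $m,m+1$ is saturating. Then $h_d$ is bounded, and hence so are $b_d,\dots,b_m$. For a run containing layer $d$, the vector $b_d$ is bounded if the $\nabla L_i$ are. Also, the input to any run is bounded, since it is a datapoint or the output of a saturating layer. There are three kinds of block.

\emph{A saturating layer.} Take the inner product of \eqref{eq:ib} with $\theta_m^+$. Since $|\delta_m^\top a_m^+|\le2\Lambda\|b_m\|_1$, for every $\eta$ and every $z_m$,
\[
(1+2\eta\mu)\|\theta_m^+\|^2\le\|\theta_m\|^2+4\Lambda\eta\|b_m\|_1 .
\]
So the layer is bounded by \eqref{eq:rec}.

\emph{A run of degree one.} Here $Q_m$ is bounded and \eqref{eq:tri} applies. This completes case (b).

\emph{A run of degree two.} Let $V$ be the sum of $\|\theta_k\|^2$ over the run. Let $C$ denote constants that may depend on the bounds for higher layers. Either the run is $\{m-1,m\}$ with $b_m$ bounded, or it is $\{d\}$ with $\|b_d\|\le C(1+\|\theta_d\|)$. In both situations $Q_k\le C(1+V)$ on the run.

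Let $\eta\le1/\mu$. For $v\in\{e_m,\delta_m\}$ we have $v^\top a_m\ge-C-C\eta Q_m$. If $m=d$, this is Lemma~\ref{lm:diss}. If $m<d$, it follows from \eqref{eq:euler} for layer $m$, then \eqref{eq:link}, then \eqref{eq:sat} for layer $m+1$. If the run has a second layer, \eqref{eq:euler} and \eqref{eq:link} give
\[
\delta_{m-1}^\top a_{m-1}\ge e_m^\top a_m-C\|\theta_m\|-C\eta Q_{m-1}.
\]
Summing \eqref{eq:square} over the run yields
\[
(1+2\eta\mu)V^+\le V+C\eta(1+\sqrt V)+C\eta^2(1+V).
\]
Now $C\sqrt V\le\mu V/2+C^2/(2\mu)$. So \eqref{eq:rec} applies once $\eta_t\le\min\{1/\mu,\mu/(2C)\}$, which holds from some deterministic time on. The finitely many earlier iterates are bounded, because by \eqref{eq:tri} one step maps bounded sets to bounded sets. This completes case (c).
\end{proof}

\section{Convergence theorem}\label{app:conv}
\paragraph{Notation.} Let $\cK$ be the ball of radius $R$ from Theorem~\ref{thm:stab}. Let $G_{t,i}=(\theta^{(t)}-\theta^+)/\eta_t$ be the direction taken at time $t$ if datapoint $i$ is drawn. For IB its $k$th block is $\delta_kz_k^\top+\mu\theta_k^+$. Since $\theta^{(t)},\theta^+\in\cK$ for every $i$, all the methods satisfy $\|G_{t,i}\|\le C$. In this appendix $C$ denotes constants depending only on the problem and $R$. Put
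\[
\bar G_t=\frac1N\sum_iG_{t,i},\qquad \zeta_t=G_{t,i_t}-\bar G_t ,
\]
where $i_t$ is the datapoint drawn. The $\zeta_t$ are bounded martingale differences.

Let $\phi(\theta)$ be the squared distance from $(\theta,0)$ to the graph of $D$, which is closed. Then $\phi$ is continuous, vanishes exactly on $\cS$, and satisfies $\phi(\theta)\le\|g\|^2$ for $g\in D(\theta)$.

A \emph{window} is a set of times $[m,n)$ whose \emph{length} $\sum_{t=m}^{n-1}\eta_t$ is at most $2$. It is \emph{$\nu$-quiet} if $\eta_j\le\nu$ and $\|\sum_{t=m}^j\eta_t\zeta_t\|\le\nu$ for all $j\in[m,n)$.

\begin{lemma}\label{lm:limit}
Consider a sequence of steps on datapoint $i$, inside $\cK$, whose starting points tend to $\theta$ and whose learning rates tend to zero. Then every limit point of their directions lies in $\partial\ell_i(\theta)+\mu\theta$.
\end{lemma}
\begin{proof}
The directions are bounded, so the end points also tend to $\theta$. For ISGD the claim follows from the closed graph of $\partial\ell_i$.

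For the other methods, damping is eventually inactive, and both $a_k$ and $a_k^+$ tend to the pre-activations at $\theta$. Pass to a subsequence along which all slopes converge. Their limits are admissible explicit slopes at $\theta$.

In EB and matched IB, the slope that updates a unit is the one passed down. In unmatched IB the two have the same limit for $k\ge2$, since $\sigma_k'$ is continuous, and layer $1$ passes nothing down. The limit direction therefore lies in $J_i(\theta)+\mu\theta$, and Lemma~\ref{lm:clarke} applies.
\end{proof}

\begin{lemma}\label{lm:window}
For every $\epsilon>0$ there is $\nu>0$ such that every $\nu$-quiet window of every trajectory satisfies
\begin{equation}\label{eq:window}
\ell(\theta^{(n)})+\sum_{t=m}^{n-1}\eta_t\phi(\theta^{(t)})\le\ell(\theta^{(m)})+\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are $(1/j)$-quiet windows, of lengths $\tau_j$, that violate \eqref{eq:window}. On $[0,\tau_j)$ let $\theta^j$ and $G^j$ be the step functions that hold the successive values $\theta^{(t)}$ and $\bar G_t$ for time $\eta_t$. On $[\tau_j,2]$ extend them by $\theta^{(n)}$ and $0$. Quietness gives
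\[
\sup_{\tau\le2}\Big\|\theta^j(\tau)-\theta^j(0)+\int_0^\tau G^j\Big\|\le C/j .
\]
Pass to a subsequence along which $\tau_j\to\tau_*$, the points $\theta^j(0)$ converge, and $G^j$ converges weakly in $L^2$ to some $G$. Then $\theta^j$ converges uniformly to a Lipschitz curve $y$ with $\dot y=-G$.

For each $\tau<\tau_*$, Lemma~\ref{lm:limit} gives $\dist(G^j(\tau),D(y(\tau)))\to0$. The set $D(y(\tau))$ is closed and convex, so Mazur's lemma gives $G(\tau)\in D(y(\tau))$ for almost every $\tau<\tau_*$. By Lemma~\ref{lm:clarke},
\[
\ell(y(\tau_*))-\ell(y(0))=-\int_0^{\tau_*}\|G\|^2\le-\int_0^{\tau_*}\phi(y).
\]
This contradicts the limit of the violated inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Part (i).} After a time beyond which $\eta_t\le1$, cut the time axis into consecutive deterministic windows $I_1,I_2,\dots$ with lengths in $[1,2]$. Let $\eta_j^*$ be the largest rate in $I_j$, so that $\sum_{t\in I_j}\eta_t^2\le2\eta_j^*$. Apply the maximal Azuma--Hoeffding inequality to each coordinate. For each $\nu>0$ it gives $c>0$ such that, for all large $j$,
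\begin{equation}\label{eq:azuma}
\mathbb P(I_j\text{ is not $\nu$-quiet})\le C\exp(-c/\eta_j^*).
\end{equation}
The right side tends to zero, and $\ell$ and $\phi$ are bounded on $\cK$. So for large $j$, inequality \eqref{eq:window} holds on $I_j$ in expectation, with $2\epsilon$ in place of $\epsilon$. Summing over $j$ gives $\limsup_T\av{\phi}_T\le2\epsilon$. Hence $\av{\phi}_T\to0$.

If $F\ge0$ is continuous and vanishes on $\cS$, compactness gives $F\le\epsilon+C_\epsilon\phi$ on $\cK$. So $\av F_T\to0$. Take $F=\dist(\cdot,\cS)$, or $F=\|\nabla\ell\|^2$ when there are no kinks.

\emph{Part (ii).} The bounds \eqref{eq:azuma} are now summable. A late window meets at most four of the $I_j$, and is $8\nu$-quiet if they are $\nu$-quiet. By the Borel--Cantelli lemma, almost surely, for every $\epsilon$ inequality \eqref{eq:window} holds on all sufficiently late windows. Fix such a trajectory.

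Suppose that $\liminf_t\ell(\theta^{(t)})<\limsup_t\ell(\theta^{(t)})$. The set $\ell(\cS\cap\cK)$ is compact with empty interior, so it misses some interval $[c,c']$, $c<c'$, lying strictly between these limits. On $\cK\cap\ell^{-1}([c,c'])$ we have $\phi\ge\phi_0>0$.

The increments of $\ell(\theta^{(t)})$ tend to zero. So there are arbitrarily late stretches on which $\ell$ stays in $[c,c']$ and rises by at least $(c'-c)/2$. Cut such a stretch into windows with lengths in $[1,2]$ and one shorter remainder, and take $\epsilon<\min\{\phi_0,(c'-c)/2\}$. By \eqref{eq:window}, $\ell$ decreases over each full window and rises by at most $\epsilon$ over the remainder. This is a contradiction, so $\ell(\theta^{(t)})$ converges.

Now \eqref{eq:window} shows that $\sum\eta_t\phi(\theta^{(t)})$ tends to zero uniformly over late windows. Suppose that $\phi(\theta^{(t)})\ge2\epsilon$ infinitely often. Since $\phi$ is uniformly continuous on $\cK$ and $\|G_{t,i}\|\le C$, we would have $\phi\ge\epsilon$ on arbitrarily late windows whose lengths are bounded below. This is impossible. Thus $\phi(\theta^{(t)})\to0$, and so $\dist(\theta^{(t)},\cS)\to0$.

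\emph{Part (iii).} We claim that $\|G_{t,i}-\nabla\ell_i(\theta^{(t)})-\mu\theta^{(t)}\|\le C\eta_t$. First let $\eta_t$ be below a threshold at which damping is inactive on $\cK$. We have $\|\theta^+-\theta^{(t)}\|\le C\eta_t$, which proves the claim for ISGD. It also gives $\|s_k^+-s_k\|\le C\eta_t$, which proves the claim for IB because the backward pass is polynomial in the slopes. For EB the left side is zero. Above the threshold the claim holds because the left side is bounded.

Since $\nabla\ell$ is Lipschitz on $\cK$, the descent lemma now gives
\[
\E\ell(\theta^{(t+1)})\le\E\ell(\theta^{(t)})-\eta_t\,\E\|\nabla\ell(\theta^{(t)})\|^2+K\eta_t^2 .
\]
Summing and using $\ell\ge0$ proves \eqref{eq:rate}.

Finally let $u_t=\|\nabla\ell(\theta^{(t)})\|$ and $\sum_t\eta_t^2<\infty$. By \eqref{eq:rate}, $\sum_t\eta_tu_t^2<\infty$ almost surely. The $u_t$ are bounded and $|u_{t+1}-u_t|\le C\eta_t$, so $|u_{t+1}^3-u_t^3|\le C(\eta_tu_t^2+\eta_t^2)$. Hence $u_t$ converges almost surely, and the limit is zero when $\sum_t\eta_t=\infty$. Bounded convergence gives $\E u_t^2\to0$.
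\end{proof}

\section{Derivation of the counterexamples}\label{app:neg}
For parts (i) and (ii), take one datapoint $x=0$, layers of width one with identity activations, and the Huber loss. Its derivative $c=L'(f)$ at the output $f$ equals $\operatorname{sign}(f)$ for $|f|\ge1$. Write $u=B_1$. The weight $W_1$ plays no role.

\begin{proof}[Proof of Theorem~\ref{thm:neg}(i)]
Let $f=wu+B_2$, $\mu=1/2$ and $\eta=10$. The update is
\[
6u^+=u-10cw,\qquad 6w^+=w-10cu,\qquad 6B_2^+=B_2-10c .
\]
Suppose that $u=w$, $|u|\ge2$ and $B_2\in[-2,0]$. Then $c=1$, so $u^+=w^+=-3u/2$ and $B_2^+\in[-2,0]$. Hence $|u|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(ii)]
Let $f=w(vu+B_2)+B_3$, $\mu=1$ and $\eta_t=1/t$. The update is
\[
(t+1)\,(u,v,w,B_2,B_3)^+=t\,(u,v,w,B_2,B_3)-c\,(vw,\ uw,\ uv+B_2,\ w,\ 1).
\]
Let $m$ and $M$ be the smallest and largest of $|u|,|v|,|w|$. The conditions
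\[
m\ge10^{t+1},\qquad M\le2^tm,\qquad |B_2|,|B_3|\le m
\]
hold at $t=1$ on a set with nonempty interior. We show that they persist.

They imply $|f|\ge1$, $tM\le0.02m^2$ and $|B_2|\le0.01m^2$. So each of $(t+1)|u^+|$, $(t+1)|v^+|$, $(t+1)|w^+|$ is the product of the other two old magnitudes times a factor in $[0.97,1.03]$. Therefore
\[
m^+\ge\frac{0.97m^2}{t+1}\ge10^{t+2},\qquad \frac{M^+}{m^+}\le\frac{2M}{m}.
\]
Also $(t+1)|B_k^+|\le tm+M\le0.04m^2\le(t+1)m^+$ for $k=2,3$. This completes the induction, and $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(iii)]
Here $r=2$, so the iterates are bounded by Theorem~\ref{thm:stab}(c). Use the coordinates
\[
p=B_1+W_1,\qquad q=B_1-W_1,\qquad w=W_2,\qquad v=B_2 .
\]
The input to the relu is $wp+v$ on the first datapoint and $u:=wq+v$ on the second. Put $c=1/(1+\exp(wp+v))$. The initial point lies in the cone $\Gamma=\{p,w,v>0>q\}$.

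\emph{Step 1: the cone is invariant.} In $\Gamma$, on the first datapoint, $b_2=-c$ and both $a_2$ and $a_2^+$ are positive. Thus
\begin{equation}\label{eq:one}
\rho\,(p,q,w,v)^+=(p+2\eta cw,\ q,\ w+\eta cp,\ v+\eta c).
\end{equation}
On the second datapoint $b_2\in[1/2,1)$. With $e=s_2b_2\ge0$ and $\delta=s_2^+b_2\ge0$,
\begin{equation}\label{eq:two}
\rho\,(p,q,w,v)^+=(p,\ q-2\eta ew,\ w-\eta\delta q,\ v-\eta\delta).
\end{equation}
If $\delta>0$, then $0\le\rho a_2^+=u-\eta\delta(1+q^2)$. So on the second datapoint
\begin{equation}\label{eq:gap}
\eta\delta\le\relu(u)<v,\qquad e\ge\tfrac12\mathbf 1[u>0].
\end{equation}
Both updates therefore preserve $\Gamma$. We set $e=\delta=0$ on steps that draw the first datapoint.

\emph{Step 2: stationary points in the closure of $\Gamma$.} By Lemma~\ref{lm:clarke}, such a point satisfies
\[
p=2\alpha w,\qquad q=-2\beta w,\qquad w=\alpha p-\beta q,\qquad v=\alpha-\beta .
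\]
Here $2\mu\alpha=sc$ and $2\mu\beta=s'L_2'(\relu(u))$, with $s\in\partial\relu(wp+v)$ and $s'\in\partial\relu(u)$.

If $u>0$, then $2\mu\beta>1/2\ge2\mu\alpha$, contradicting $v\ge0$. If $u<0$, then $\beta=q=0$ and $u=v\ge0$, again a contradiction. So $u=0$, and $w=0$ gives the origin.

If $w>0$, then $\alpha^2+\beta^2=1/2$ and $\alpha-\beta=2\beta w^2$. Hence $\alpha>\beta>0$ and
\[
wp+v=\frac{\alpha^2-\beta^2}{\beta}>0,\qquad 2\mu\alpha=\frac1{1+\exp((\alpha^2-\beta^2)/\beta)} .
\]
As $\alpha$ runs over $(1/2,1/\sqrt2)$, the left side of the last equation increases from $\mu$, and the right side decreases from $1/2$ to $0$. So there is exactly one solution. Call the resulting point $\theta^*$, and let $\alpha,\beta$ denote its values from now on.

\emph{Step 3: averaging.} Suppose that $\av{\dist(\theta,\cS)}_T\to0$ along a subsequence. Refine it so that the finitely many bounded averages used below converge, and write $\av{\cdot}$ for their limits. By Step~2 and compactness, the weighted fraction of time spent outside any neighborhood of $\{0,\theta^*\}$ tends to zero.

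Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals $1$ near $\theta^*$ and $0$ near the origin. Put $\pi=\av\chi$. For continuous $F$ we have $\av{\chi F}=\pi F(\theta^*)$ and $\av{(1-\chi)F}=(1-\pi)F(0)$. For locally Lipschitz $F$ we also have
\begin{equation}\label{eq:balance}
\av{\chi\,(F^+-F)/\eta}=0,
\end{equation}
where $F^+=F(\theta^+)$. Indeed,
\[
\chi(F^+-F)=(\chi^+F^+-\chi F)-(\chi^+-\chi)F^+ .
\]
The first term telescopes. The second is $O(\eta)$, and for small $\eta$ it vanishes near $0$ and $\theta^*$.

\emph{Step 4: $\pi>0$.} Let $X=p+\sqrt2\,w>0$. Update \eqref{eq:one} gives $\rho X^+=(1+\sqrt2\,\eta c)X$, and update \eqref{eq:two} gives $\rho X^+\ge X$. Hence
\[
\E[\log X^+-\log X]\ge\eta\,(\E c/\sqrt2-\mu)-\eta^2 .
\]
Since $\log X$ is bounded above and $\eta_t\to0$, summing gives $\av c\le\sqrt2\,\mu<1/2$. But $c=1/2$ at the origin, so $\pi>0$.

\emph{Step 5: the two slopes must have equal averages.} Apply \eqref{eq:balance} to $F=v$ and to $F=q$. At $\theta^*$ we have $c=2\mu\alpha$, $v=\alpha-\beta$ and $q=-2\beta w^*$, so
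\[
\mu\alpha\pi-\av{\chi\delta}-\mu(\alpha-\beta)\pi=0,\qquad -2w^*\av{\chi e}+2\mu\beta w^*\pi=0 .
\]
Therefore
\begin{equation}\label{eq:equal}
\av{\chi\delta}=\av{\chi e}=\mu\beta\pi>0 .
\end{equation}

\emph{Step 6: they do not.} Let $u^+=w^+q^++v^+$. From \eqref{eq:one} and \eqref{eq:two},
\begin{align*}
(u^+-u)/\eta&=\mathbf 1[i=1]\,c\,(1+pq)-\delta(1+q^2)-2ew^2-\mu(2wq+v)+O(\eta)\\
&\le-\delta+\big[c-\mu(2wq+v)\big]+O(\eta).
\end{align*}
At $\theta^*$ we have $wq=-v$, so the bracket equals $2\mu\alpha+\mu v\le3\mu/\sqrt2<2.2\mu$. Thus $u^+\le u-\eta\delta+2.2\mu\eta$ near $\theta^*$ for small $\eta$. It follows that, there,
\[
\relu(u^+)\le\relu(u)-\eta\delta+2.2\,\mu\eta\,\mathbf 1[u^+>0],
\]
where the case $u^+\le0$ uses \eqref{eq:gap}. Now \eqref{eq:balance} with $F=\relu(u)$ gives $\av{\chi\delta}\le2.2\mu\av{\chi\mathbf 1[u^+>0]}$.

Since $\sum_t|\eta_t-\eta_{t+1}|\le\eta_1$ and $\chi^+-\chi=O(\eta)$, shifting the time index shows that $\av{\chi\mathbf 1[u^+>0]}=\av{\chi\mathbf 1[u>0]}$. The second datapoint is drawn with probability $1/2$, so \eqref{eq:gap} gives $\av{\chi\mathbf 1[u>0]}\le4\av{\chi e}$. Altogether
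\[
\av{\chi\delta}\le8.8\,\mu\,\av{\chi e}\le0.88\,\av{\chi e},
\]
which contradicts \eqref{eq:equal}.
\end{proof}

\end{document}
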